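# Necessary and sufficient conditions for the Bernstein-Von Mises theorem in misspecified parametric models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We characterize the Bernstein-Von Mises property, at rate $\sqrt n$ and with the usual linear centring, for i.i.d. observations and a possibly misspecified model of fixed dimension $d$. The prior has a density that is continuous and positive at the limit point, and no smoothness of the model is assumed. The property holds if and only if three conditions are met. The truncated log-likelihood ratio is differentiable in quadratic mean, with a quadratic expansion of its expectation, along a set of Lebesgue density one; the posterior is consistent and concentrates on this set; and the largest likelihood ratio of a single observation is bounded in probability under the posterior. We deduce a theorem that contains both Le Cam's well-specified theorem and the i.i.d. theorem of Kleijn and Van der Vaart. For weakly differentiable log-likelihoods that have the above expansions and a consistent posterior, we show that locally bounded moments of order $r\ge2$ of the score guarantee the property exactly when $r\ge d$ and $(r,d)\ne(2,2)$.

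**AMS subject classifications:** Primary 62F15, 62F12.

**Keywords and phrases:** Misspecification, posterior distribution, differentiability in quadratic mean, Lindeberg condition, Moser-Trudinger inequality, consistency.

**Contents**

1. Introduction
2. Posterior limit distribution
   - 2.1 Asymptotic normality in general models
   - 2.2 Asymptotic normality in the i.i.d. case
   - 2.3 Necessity of differentiability
3. Conditions on the model
   - 3.1 Tails of the likelihood ratio
   - 3.2 Moments of the score
4. Consistency and testability
5. Appendix: Technical lemmas

## 1. Introduction

In a correctly specified parametric model, asymptotic normality of the posterior requires very little. Le Cam's version of the Bernstein-Von Mises theorem (theorem 10.1 in Van der Vaart (1998) [20]) asks for differentiability in quadratic mean at one point with nonsingular information, uniformly consistent tests, and a continuous, positive prior density. No control of the log-likelihood uniformly in the parameter is needed. Under misspecification the change of measure behind this theorem is not available. Kleijn and Van der Vaart (2012) [11] assume instead a uniform local expansion of the log-likelihood and a $\sqrt n$-rate for the posterior. They verify these for log-likelihoods that are Lipschitz in the parameter, with a Lipschitz constant that has an exponential moment. In this paper we determine what is actually needed.

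To be specific, let $X_1,\dots,X_n$ be a sample from $P$, let $p_\theta$, $\theta\in\Theta\subset\mathbb R^d$, be the model, and let $\vartheta$ be a draw from the posterior $\Pi_n(\cdot\mid X_1,\dots,X_n)$. The assertion under study is

$$\sup_B\Big|\Pi_n\big(\sqrt n(\vartheta-\theta^*)\in B\mid X_1,\dots,X_n\big)-N_{V^{-1}\mathbb G_ns,\,V^{-1}}(B)\Big|\xrightarrow{P}0. \tag{1.1}$$

Here $\mathbb G_n=\sqrt n(\mathbb P_n-P)$ is the empirical process, $V$ is positive definite, and $s$ is a square-integrable function with mean zero.

Theorem 2.2 shows that (1.1) is equivalent to three conditions. The first is a truncated form of differentiability in quadratic mean, along a set of Lebesgue density one at $\theta^*$. The second is that the posterior is consistent and concentrates on this set. The third is that no single observation has a large likelihood ratio at $\vartheta$. The result is simplest when $\Theta$ is compact and the model is continuous in probability and differentiable in the truncated sense at a unique point $\theta^*$ of minimal, finite Kullback-Leibler divergence. Then (corollary 4.1)

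$$\text{(1.1) holds}\quad\Longleftrightarrow\quad \max_{i\le n}\frac{p_\vartheta}{p_{\theta^*}}(X_i)\ \text{ is bounded in probability}.$$

No rate, test, entropy bound or envelope appears. There is an analogy with the classical fact that convergent sums of small independent terms have a normal limit precisely when the largest term is negligible (Gnedenko and Kolmogorov (1954) [8]).

The second and third conditions concern the posterior, as does the rate condition in [11]. We derive two sufficient conditions on the model itself, each to be combined with consistency and truncated differentiability. The first is a one-sided tail condition (theorem 3.1). It covers Le Cam's theorem, the i.i.d. theorem of [11] without the exponential moment, and models in which the likelihood has a pole at every observation. The second is a bound on the $r$-th moments of the score near $\theta^*$. Among $r\ge2$, this suffices if and only if $r\ge d$ and $(r,d)\neq(2,2)$ (theorems 3.2 and 3.3). In the other cases the posterior can contract arbitrarily slowly, even though the log-likelihood is smooth, the uniform local expansion holds and uniformly consistent tests exist.

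The study of misspecified posteriors goes back to Berk (1966) [1], and Bunke and Milhaud (1998) [4] treated Bayes estimators; see Bochkina (2022) [2] for a review. Besides [11], normal limits for the full posterior were obtained by Chernozhukov and Hong (2003) [5], Miller (2021) [14] and Koers, Szabó and Van der Vaart (2023) [12]. These results need no exponential moments, but they control the remainder of a quadratic expansion uniformly on a neighbourhood of $\theta^*$. Brunel (2026) [3] replaces smoothness by concavity. Finite-sample bounds and growing dimension, which we do not consider, are treated by Panov and Spokoiny (2015) [16] and Katsevich (2023) [10]. As to converses, Ghosal, Ghosh and Samanta (1995) [6] characterize posterior convergence in terms of the limiting likelihood ratio process, under the conditions of Ibragimov and Has'minskii (1981) [9]. The relation between local asymptotic normality and differentiability in quadratic mean in well-specified models is classical (Le Cam and Yang (1990) [13], Strasser (1985) [19]). We know of no earlier characterization of (1.1) that is free of regularity assumptions on the model.

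Section 2 contains the characterization, and section 3 the conditions on the model and the counterexamples. Section 4 deals with consistency. Technical lemmas are collected in section 5.

## 2. Posterior limit distribution

### 2.1. Asymptotic normality in general models

Let $\Theta\subset\mathbb R^d$ be a Borel set with interior point $\theta^*$. We translate the parameter so that $\theta^*=0$. The observation $X^{(n)}$ has law $P^{(n)}$. The model densities $p_\theta^{(n)}(x)\in[0,\infty)$ are jointly measurable, and are set to zero for $\theta\notin\Theta$.

The prior $\Pi$ is a probability measure. On an open ball $\Theta_0\subset\Theta$ around $0$ it has a Lebesgue density $\pi$ that is continuous and positive at $0$. We shrink $\Theta_0$ so that $\pi(0)/2\le\pi\le2\pi(0)$ there. The posterior is proportional to $p_\theta^{(n)}(X^{(n)})\,d\Pi(\theta)$. We assume that its normalizing constant is positive and finite with probability tending to one, and disregard the complementary event. These assumptions are in force throughout the paper.

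Given $\delta_n\downarrow0$, we use two laws for a pair $(X^{(n)},H)$, both with first marginal $P^{(n)}$:

- under $R_n$, $H=\vartheta/\delta_n$ with $\vartheta$ drawn from the posterior;
- under $S_n$, $H$ is standard normal and independent of $X^{(n)}$.

The following elementary result replaces the two hypotheses of theorem 2.1 in [11] by conditions that are also necessary. It combines Scheffé's argument with Le Cam's device of comparing joint laws [13].

**Theorem 2.1.** *Let $V$ be positive definite and let the statistics $\Delta_n$ be bounded in probability. Then*

$$\sup_B\big|\Pi_n(\vartheta/\delta_n\in B\mid X^{(n)})-N_{\Delta_n,V^{-1}}(B)\big|\to0 \tag{2.1}$$

*in probability if and only if both of the following hold.*

*(a) There are real statistics $\gamma_n$ such that, in $S_n$-probability,*
$$\log p^{(n)}_{\delta_nH}(X^{(n)})-\gamma_n-H^TV\Delta_n+\tfrac12H^TVH\to0 .$$

*(b) $R_n$ is contiguous with respect to $S_n$, that is, $S_n(E_n)\to0$ implies $R_n(E_n)\to0$.*

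*Proof.* Let $F_n$ be the joint law under which $H$ given $X^{(n)}$ is $N_{\Delta_n,V^{-1}}$. The variable $\log dF_n/dS_n$ is a fixed continuous function of $(H,\Delta_n)$, and so is tight under both laws. Hence $F_n$ and $S_n$ are mutually contiguous. Assertion (2.1) says that $R_n-F_n\to0$ in total variation. On $\{\delta_nH\in\Theta_0\}$ the law $R_n$ has a density $f_n$ relative to $F_n$, and

$$\log f_n=\log p^{(n)}_{\delta_nH}(X^{(n)})-\kappa_n-H^TV\Delta_n+\tfrac12H^TVH+\log\frac{\pi(\delta_nH)}{\pi(0)}$$

for a real statistic $\kappa_n$. Put $f_n=0$ elsewhere.

If (2.1) holds, then so does (b). Moreover $f_n\to1$ in $F_n$-probability, which gives (a) with $\gamma_n=\kappa_n$.

Conversely, by (a) there are $\eta_n\downarrow0$ such that $\Omega_n=\{|\log f_n+\kappa_n-\gamma_n|\le\eta_n\}$ satisfies $S_n(\Omega_n)\to1$. By contiguity both $R_n(\Omega_n\mid X^{(n)})$ and $F_n(\Omega_n\mid X^{(n)})$ tend to one in probability. Their quotient is within a factor $e^{\eta_n}$ of $e^{\gamma_n-\kappa_n}$, so $\gamma_n-\kappa_n\to0$ in probability. Thus $f_n\to1$ in $F_n$-probability, and $\sup_E|R_n(E)-F_n(E)|\le F_n(1-f_n)_+\to0$. □

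### 2.2. Asymptotic normality in the i.i.d. case

From now on $X^{(n)}=(X_1,\dots,X_n)$ is a sample from $P$, the likelihood is $\prod_ip_\theta(X_i)$, and $\delta_n=n^{-1/2}$. We fix a positive-definite matrix $V$ and an $\mathbb R^d$-valued function $s$ with $Ps=0$ and $P|s|^2<\infty$. It is not assumed that $s$ is a derivative, or that $Pss^T$ is invertible.

The posterior does not change if the model is altered on a Lebesgue null set in $\Theta_0$. A necessary condition must therefore allow for exceptional parameters, and $\theta^*$ may be one of them. We call a measurable function $p_*$ with $0<p_*<\infty$, $P$-almost surely, a *reference function*, and write

$$\ell_\theta=\log\frac{p_\theta}{p_*}\in[-\infty,\infty),\qquad \tau(u)=(-1)\vee(u\wedge1).$$

A Borel set $A\subset\Theta$ has *density one* if the fraction of the ball $\{|\theta|<t\}$ that it occupies tends to one as $t\downarrow0$.

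**Definition 2.1.** The model is *differentiable in truncated mean along $A$*, relative to $p_*$, if, as $\theta\to0$ in $A\setminus\{0\}$,

$$P\big(\tau(\ell_\theta)-\theta^Ts\big)^2=o(|\theta|^2), \tag{2.2}$$

$$P\tau(\ell_\theta)=-\tfrac12\theta^TV\theta+o(|\theta|^2). \tag{2.3}$$

If this holds with $p_*=p_{\theta^*}$ and $A$ a neighbourhood of $0$, the model is *differentiable in truncated mean at $\theta^*$*.

The definition requires no moments of $\ell_\theta$, and lemma 5.2 relates it to the usual notions. If $\theta\mapsto p_\theta$ is continuous at $0$ in $P$-probability and $A$ has density one, then (2.2) forces $p_*=p_{\theta^*}$ almost surely. Because $P(|\theta||s|>\eta)=o(|\theta|^2)$, condition (2.2) also implies that, along $A$,

$$P(|\ell_\theta|>\eta)=o(|\theta|^2)\qquad\text{for every }\eta>0. \tag{2.4}$$

**Theorem 2.2.** *Assertion (1.1) holds if and only if there exist a reference function $p_*$ and a set $A$ of density one such that:*

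*(i) the model is differentiable in truncated mean along $A$;*

*(ii) $\Pi_n(\vartheta\in A,\ |\vartheta|<\epsilon\mid X^{(n)})\to1$ in probability, for every $\epsilon>0$;*

*(iii) $\displaystyle\lim_{C\to\infty}\limsup_{n\to\infty}P^n\,\Pi_n\Big(\max_{i\le n}\ell_\vartheta(X_i)>C\Bigm| X^{(n)}\Big)=0$.*

*The equivalence remains true if (iii) is replaced by the Lindeberg condition*

*(iii′) $|\vartheta|^{-2}\,\mathbb P_n(\ell_\vartheta-1)_+\to0$ in $R_n$-probability.*

*Moreover, if (1.1) holds, then every pair $(p_*,A)$ as above that satisfies (i) also satisfies (ii), (iii) and (iii′), and $\max_i|\ell_\vartheta(X_i)|\to0$ in $R_n$-probability.*

*Proof.* We apply theorem 2.1 with $\Delta_n=V^{-1}\mathbb G_ns$, and use lemmas 2.1–2.3 below.

Suppose that (1.1) holds. Then (a) and (b) hold, and lemma 2.3 provides a pair that satisfies (i). For any such pair, the first part of lemma 2.1 shows that $H/\sqrt n\in A$ with $S_n$-probability tending to one, and that $\max_i|\ell_{H/\sqrt n}(X_i)|\to0$ in $S_n$-probability. Clearly also $H/\sqrt n\to0$. By (b) these statements hold under $R_n$ as well. This gives (ii), (iii), (iii′) and the last assertion.

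Conversely, assume (i)–(iii). Lemma 2.1 gives (a). Let $S_n(E_n)\to0$, and apply lemma 2.2 with $w_\theta=C1\{\ell_\theta>1\}$, which is permitted by (2.4). The sum in (2.7) vanishes when $\max_i\ell_\vartheta(X_i)\le C$. Together with (ii) this yields

$$\limsup_nR_n(E_n)\le\limsup_nR_n\big(\max_i\ell_\vartheta(X_i)>C\big).$$

Letting $C\to\infty$ proves (b). Under (iii′) we apply lemma 2.2 with $w_\theta=0$ instead. □

The proof of sufficiency rests on the observation that the truncated part of the log-likelihood can be integrated over the parameter without being controlled uniformly. Only the excess

$$U_n(h)=\sum_{i=1}^n\big(\ell_{h/\sqrt n}(X_i)-1\big)_+$$

can do harm. Let $c$ be one tenth of the smallest eigenvalue of $V$, and put

$$A_{n,\epsilon}=\{h:\ h/\sqrt n\in A,\ 0<|h|<\epsilon\sqrt n\},\qquad D_n=n^{d/2}\int\prod_{i=1}^ne^{\ell_\theta(X_i)}\,d\Pi(\theta).$$

The bounded approximation of $s$ in the next proof plays the role of the truncated score tests in [20] and [11].

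**Lemma 2.1.** *Assume (i), for a set $A$ of density one.*

1. *We have $S_n(H/\sqrt n\in A)\to1$ and, in $S_n$-probability, $\max_i|\ell_{H/\sqrt n}(X_i)|\to0$ and*
$$\sum_i\ell_{H/\sqrt n}(X_i)-H^T\mathbb G_ns+\tfrac12H^TVH\to0. \tag{2.5}$$
*Furthermore, $1/D_n=O_P(1)$.*

2. *There exist $\epsilon_0>0$, statistics $K_n=O_P(1)$ and jointly measurable functions $v_\theta$, with $|v_\theta|\le2$ and $Pe^{2v_\theta}\le1$ for $\theta\in A$, $0<|\theta|<\epsilon_0$, such that on $A_{n,\epsilon_0}$ the posterior density of $H$ is at most*
$$K_n\,W_n(h)\,e^{U_n(h)-3c|h|^2},\qquad W_n(h)=\exp\sum_iv_{h/\sqrt n}(X_i). \tag{2.6}$$
*In particular $P^nW_n(h)^2\le1$ on $A_{n,\epsilon_0}$.*

*Proof.* The first assertion holds because $A$ has density one. The following statements are uniform in bounded $h$ with $\theta=h/\sqrt n\in A\setminus\{0\}$. By (2.4), $P^n(\max_i|\ell_\theta(X_i)|>\eta)\to0$. In particular $\ell_\theta(X_i)=\tau(\ell_\theta(X_i))$ for all $i$, with probability tending to one. The sum $\sum_i(\tau(\ell_\theta)-\theta^Ts)(X_i)$ has mean $-\frac12h^TVh+o(1)$ and variance $o(1)$. Integration over $h$ gives the two limits in $S_n$-probability.

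Consequently, with probability tending to one, the left side of (2.5) exceeds $-1$ for $H$ in at least half of the unit ball. Then $D_n$ is at least a positive constant times $e^{-|\mathbb G_ns|}$.

For the second part choose a bounded function $b$ with $Pb=0$ and $e^4P|s-b|^2<c$. Set

$$v_\theta=\tau(\ell_\theta)-\theta^Tb+4c|\theta|^2 .$$

For small $\theta$ we have $|v_\theta|\le2$. Along $A$,

$$Pv_\theta\le-c|\theta|^2+o(|\theta|^2),\qquad Pv_\theta^2\le|\theta|^2P|s-b|^2+o(|\theta|^2).$$

Since $e^{2v}\le1+2v+2e^4v^2$ for $|v|\le2$, it follows that $Pe^{2v_\theta}\le1$ for small nonzero $\theta\in A$. The inequality $\ell\le\tau(\ell)+(\ell-1)_+$ gives

$$\sum_i\ell_{h/\sqrt n}(X_i)\le\log W_n(h)+h^T\mathbb G_nb-4c|h|^2+U_n(h).$$

Finally $h^T\mathbb G_nb\le c|h|^2+|\mathbb G_nb|^2/(4c)$. Hence (2.6) holds with $K_n=2\pi(0)e^{|\mathbb G_nb|^2/(4c)}/D_n$. □

The next lemma splits the excess into a part with a small exponential moment and a part with a small empirical mean.

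**Lemma 2.2.** *Assume (i), for a set $A$ of density one. Let $w_\theta\ge0$ be jointly measurable, with $P(e^{w_\theta}-1)=o(|\theta|^2)$ along $A$. Then there exists $\epsilon>0$ such that the events*

$$\Omega_n=\Big\{H\in A_{n,\epsilon},\ \ \sum_i\big(\ell_{H/\sqrt n}-1-w_{H/\sqrt n}\big)_+(X_i)\le c|H|^2\Big\} \tag{2.7}$$

*satisfy $R_n(E_n\cap\Omega_n)\to0$ whenever $S_n(E_n)\to0$.*

*Proof.* Let $T_n(h)=\sum_iw_{h/\sqrt n}(X_i)$. On $\Omega_n$ we have $U_n(H)\le T_n(H)+c|H|^2$. For $\epsilon\le\epsilon_0$, the bound (2.6) shows that $R_n(E_n\cap\Omega_n\mid X^{(n)})$ is at most $K_n$ times

$$\int_{A_{n,\epsilon}}1_{E_n}W_n\,e^{-2c|h|^2}dh+\int_{A_{n,\epsilon}}W_n\,(e^{T_n}-1)\,e^{-2c|h|^2}dh .$$

It suffices to show that both integrals tend to zero in mean.

By the Cauchy-Schwarz inequality, the mean of the first is at most a constant times $(P^n\int1_{E_n}e^{-2c|h|^2}dh)^{1/2}$. This tends to zero, because the finite measure $e^{-2c|h|^2}dh$ is absolutely continuous with respect to the standard normal law.

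For the second integral write $\theta=h/\sqrt n$, $\alpha_\theta=Pe^{v_\theta}\le1$ and $\beta_\theta=Pe^{v_\theta}(e^{w_\theta}-1)=o(|\theta|^2)$. Then

$$P^nW_n(h)(e^{T_n(h)}-1)=(\alpha_\theta+\beta_\theta)^n-\alpha_\theta^n\le(1+\beta_\theta)^n-1\le e^{n\beta_\theta}-1 .$$

Multiplied by $1_{A_{n,\epsilon}}(h)$, this tends to zero for fixed $h$. If $\epsilon$ is small enough, it is at most $e^{c|h|^2}$ on $A_{n,\epsilon}$. Dominated convergence completes the proof. □

### 2.3. Necessity of differentiability

It remains to recover the deterministic condition (i) from the shape of the posterior. The unknown normalization $\gamma_n$ is removed by comparing two parameter values. The reference function is then constructed by linking consecutive scales.

**Lemma 2.3.** *If condition (a) of theorem 2.1 holds with $\Delta_n=V^{-1}\mathbb G_ns$, then (i) holds for some reference function and some set of density one.*

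*Proof.* For real measurable functions $f,g$ put

$$\rho(f,g)=\big(P\tau(f-g)^2\big)^{1/2},\qquad m(f,g)=P\tau(f-g).$$

Then $\rho$ is a complete metric for convergence in $P$-probability, $m$ is antisymmetric, and $|m|\le\rho$. The expression $\tau(x+y)-\tau(x)-\tau(y)$ is bounded by $3$ in absolute value and vanishes if $|x|,|y|\le\frac12$. Hence

$$|m(f,g)-m(f,u)-m(u,g)|\le12\big(\rho(f,u)^2+\rho(u,g)^2\big). \tag{2.8}$$

Define $f_\theta=\log p_\theta-\theta^Ts+\frac12\theta^TV\theta$ where $p_\theta>0$, and $f_\theta=0$ elsewhere. Let

$$\Gamma(\theta,\theta')=\rho(f_\theta,f_{\theta'})^2+|m(f_\theta,f_{\theta'})|+P(p_\theta=0).$$

Let $H,H'$ be standard normal, independent of each other and of the sample. By (a), with probability tending to one none of the $p_{H/\sqrt n}(X_i)$ vanishes, and

$$\sum_i\big(f_{H/\sqrt n}-f_{H'/\sqrt n}\big)(X_i)\to0$$

in probability. Every subsequence has a further subsequence along which both statements hold under $P^n$ for almost every fixed value of $(H,H')$. Lemma 5.1 therefore gives $n\Gamma(H/\sqrt n,H'/\sqrt n)\to0$ in probability. The same is then true for $H,H'$ uniform on the unit ball.

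Take $n=4^k$ and let $B_k=\{|\theta|<2^{-k}\}$, for $k$ so large that $B_k\subset\Theta_0$. By Fubini's theorem there are $\eta_k\to0$ and $\theta_k\in B_k$ such that

$$A_k=\{\theta\in B_k:\Gamma(\theta,\theta_k)\le\eta_k4^{-k}\}$$

occupies a fraction at least $1-\eta_k$ of $B_k$. For large $k$ the sets $A_k$ and $A_{k+1}$ intersect. Write $g_k=f_{\theta_k}$. Passing through a common point and using (2.8), we find

$$\rho(g_k,g_{k+1})=o(2^{-k}),\qquad m(g_k,g_{k+1})=o(4^{-k}).$$

Thus $g_k$ converges to a real measurable function $f_*$, with $\rho(g_k,f_*)=o(2^{-k})$. By (2.8) again, $m(g_k,f_*)-m(g_{k+1},f_*)=o(4^{-k})$. Since $m(g_k,f_*)\to0$, summation gives $m(g_k,f_*)=o(4^{-k})$.

The set $A=\bigcup_k(A_k\setminus B_{k+1})$ has density one. For $\theta\in A_k\setminus B_{k+1}$ we have $|\theta|\ge2^{-k-1}$. Passing through $g_k$ therefore shows that, along $A$,

$$\rho(f_\theta,f_*)^2+|m(f_\theta,f_*)|+P(p_\theta=0)=o(|\theta|^2). \tag{2.9}$$

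Set $p_*=e^{f_*}$. Let $E_\theta$ be the event that $p_\theta=0$, or $|f_\theta-f_*|>\frac13$, or $|\theta^Ts|>\frac13$. Then $P(E_\theta)=o(|\theta|^2)$ along $A$. For small $\theta$ the difference

$$\tau(\ell_\theta)-\big(\theta^Ts-\tfrac12\theta^TV\theta+\tau(f_\theta-f_*)\big)$$

vanishes off $E_\theta$, and is bounded in absolute value by $3+|\theta||s|$ on $E_\theta$. Its second moment is therefore $o(|\theta|^2)$. By the Cauchy-Schwarz inequality on $E_\theta$, so is its first absolute moment. Now (2.9) gives (2.2) and (2.3). □

In the well-specified case we obtain a converse to Le Cam's theorem.

**Corollary 2.1.** *Let $P=P_{\theta^*}$, let $\theta\mapsto p_\theta$ be continuous at $\theta^*$ in $P$-probability, and suppose that (1.1) holds. Then $V-Pss^T$ is nonnegative definite. If $V=Pss^T$, then the model is differentiable in quadratic mean at $\theta^*$, with score $s$, along a set of density one.*

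*Proof.* By theorem 2.2, (i) holds with $p_*=p_{\theta^*}$. Put

$$\sigma(\theta)=P_\theta(p_{\theta^*}=0)+Pe^{\ell_\theta}1\{\ell_\theta>1\}=1-Pe^{\ell_\theta}1\{\ell_\theta\le1\}.$$

By lemma 5.2(3), condition (2.2) implies

$$\sigma(\theta)=-P\tau(\ell_\theta)-\tfrac12P(\theta^Ts)^2+o(|\theta|^2). \tag{2.10}$$

Thus $0\le\sigma(\theta)=\frac12\theta^T(V-Pss^T)\theta+o(|\theta|^2)$ along $A$. As $A$ meets every open cone arbitrarily close to $0$, the first claim follows. By lemma 5.2(2), differentiability in quadratic mean is equivalent to (2.2) together with $\sigma(\theta)=o(|\theta|^2)$. This proves the second claim. □

## 3. Conditions on the model

In this section $p_*=p_{\theta^*}$, which is assumed positive $P$-almost surely. The posterior is called *consistent* if $\Pi_n(|\vartheta|\ge\epsilon\mid X^{(n)})\to0$ in probability for every $\epsilon>0$. We give two conditions under which consistency implies (1.1), and hence also the $\sqrt n$-rate of convergence.

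### 3.1. Tails of the likelihood ratio

**Theorem 3.1.** *Let the model be differentiable in truncated mean at $\theta^*$. Suppose that, for some function $M\ge0$ with $PM<\infty$,*

$$P\Big(\frac{p_\theta}{p_{\theta^*}}\,e^{-|\theta|^2M}\,1\{\ell_\theta>1\}\Big)=o(|\theta|^2),\qquad(\theta\to0). \tag{3.1}$$

*Then (1.1) holds if and only if the posterior is consistent.*

*Proof.* Necessity is clear. For sufficiency choose $L$ such that $M_L=M1\{M>L\}$ satisfies $PM_L<c$, and put $w_\theta=(\ell_\theta-1-|\theta|^2M_L)_+$. Then

$$P(e^{w_\theta}-1)\le e^{L|\theta|^2}Pe^{\ell_\theta-|\theta|^2M}1\{\ell_\theta>1\}=o(|\theta|^2).$$

Also $(\ell_\theta-1-w_\theta)_+\le|\theta|^2M_L$, so the sum in (2.7) is at most $|H|^2\,\mathbb P_nM_L$. Consistency and the law of large numbers give $R_n(\Omega_n)\to1$. Lemmas 2.1 and 2.2 now give (a) and (b) of theorem 2.1. □

Following [11], we define measures $Q_\theta$ by $dQ_\theta=e^{\ell_\theta}dP$, and consider the condition that for every $\epsilon>0$ there exist tests $\phi_n$ with

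$$P^n\phi_n\to0,\qquad\sup_{|\theta|\ge\epsilon}Q^n_\theta(1-\phi_n)\to0. \tag{3.2}$$

**Corollary 3.1.** *Suppose that the posterior is consistent, or that (3.2) holds. Then (1.1) holds in each of the following cases.*

1. *The model is differentiable in truncated mean at $\theta^*$, and $\ell_\theta\le C+|\theta|^2M$ almost surely for each $\theta$ near $0$, with $C$ a constant and $0\le M\in L_1(P)$.*
2. *Expansion (2.3) holds as $\theta\to0$, and $P\big(\sqrt{p_\theta/p_{\theta^*}}-1-\frac12\theta^Ts\big)^2=o(|\theta|^2)$.*
3. *Expansion (2.3) holds as $\theta\to0$, the model is differentiable in quadratic mean at $\theta^*$ with score $s$, and $P$ has a bounded density with respect to $P_{\theta^*}$.*

*Proof.* In the first case (3.1) follows from (2.4). In the second case lemma 5.2(2) gives (2.2), and (3.1) with $M=0$. The third case is contained in the second. In all cases (3.2) implies consistency, by lemma 4.1. □

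If $P=P_{\theta^*}$ and the model is differentiable in quadratic mean, then (2.10) shows that (2.3) holds with $V$ the Fisher information. Moreover $Q_\theta\le P_\theta$. Case 3 therefore contains Le Cam's theorem.

Case 1 contains the i.i.d. theorem of [11], that is, the combination of their theorems 2.1 and 3.1. There $\ell_\theta$ is differentiable in probability and Lipschitz with a constant $m\in L_2(P)$, and $P\ell_\theta=-\frac12\theta^TV\theta+o(|\theta|^2)$. Dominated convergence and lemma 5.2(1) give differentiability in truncated mean, and $\ell_\theta\le m|\theta|\le1+|\theta|^2m^2$. The exponential moment of $m$, the finiteness of $Q_\theta$ and the invertibility of $Pss^T$, all assumed in [11], are not needed.

The next example uses both the integration and the factor $e^{-|\theta|^2M}$ in (3.1).

**Example 3.1.** Let $d\ge3$ and $0<a<d$, let $\Theta$ be a compact neighbourhood of $0$, and consider the location model

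$$p_\theta(x)\propto|x-\theta|^{-a}e^{-|x-\theta|^2/2},\qquad x\ne\theta .$$

Let $P$ be spherically symmetric, with a bounded, positive density and a finite second moment. Then

$$\ell_\theta(x)=\theta^Tx-\tfrac12|\theta|^2+a\log\frac{|x|}{|x-\theta|}.$$

Eventually every fixed neighbourhood of $0$ contains an observation, and hence a pole of the likelihood. The Lipschitz condition of [11], the uniform remainder bounds of [5, 12, 14] and the concavity of [3] all fail. Nevertheless (1.1) holds.

*Differentiability.* Since $P|X-\theta|^{-5/2}$ is bounded in $\theta$, the gradient and the Hessian of $\ell_\theta$ are continuous in $\theta$ as elements of $L_2(P)$ and $L_1(P)$, respectively. Lemma 5.2(1) gives differentiability in truncated mean, with

$$s(x)=x+\frac{ax}{|x|^2},\qquad V=\big(1+a(1-2/d)P|X|^{-2}\big)I .$$

*The tail condition.* Take $M=|x|^2$, so that $e^{\ell_\theta-|\theta|^2M}\le e\,(|x|/|x-\theta|)^a$. If $|x|>2|x-\theta|$, then $|x-\theta|<|\theta|$ and $|x|<2|\theta|$. The left side of (3.1) is therefore at most $e2^aP(\ell_\theta>1)+O(|\theta|^d)=o(|\theta|^2)$.

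*Consistency.* The function $\theta\mapsto P\log|X-\theta|$ is radial and subharmonic, hence minimal at $0$. Thus $P\ell_\theta\le-\frac12|\theta|^2$. Furthermore $e^{\ell_\theta(x)}\le e^{C|x|}|x-\theta|^{-a}$ for a constant $C$, and the functions $|x-\theta|^{-a}$ are uniformly integrable. Lemma 4.2 and $1/D_n=O_P(1)$ give consistency.

### 3.2. Moments of the score

A Lipschitz condition bounds a moment of the supremum of the score over $\theta$. We now ask when a bound on the moments at each separate $\theta$ is enough. For orders $r>d$ the Sobolev embedding controls the log-likelihood uniformly, and conditions of this type are familiar from [9]. At $r=d\ge2$ the embedding fails and the likelihood may be unbounded. However, the posterior depends only on integrals of the likelihood, and these can be controlled by the Moser-Trudinger inequality.

**Theorem 3.2.** *Let $r\ge2$, $r\ge d$ and $(r,d)\ne(2,2)$. Let the model be differentiable in truncated mean at $\theta^*$. Suppose that, for $P$-almost every $x$, the map $\theta\mapsto\ell_\theta(x)$ belongs to the Sobolev space $W^{1,1}(\Theta_0)$, with a jointly measurable gradient $\dot\ell_\theta(x)$ such that*

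$$\sup_{\theta\in\Theta_0}P|\dot\ell_\theta|^r<\infty. \tag{3.3}$$

*Then (1.1) holds if and only if the posterior is consistent.*

*Proof.* Assume consistency. By lemma 2.1 it suffices to prove (b) of theorem 2.1. Let $\eta>0$ be a small constant, chosen below in terms of $c$ and $d$ only. Fix $\delta>0$. Let $B_j=\{|h|<2^j\}$. For $\epsilon\le\epsilon_0\wedge1$ and $J\ge1$ to be chosen, consider the indices $J\le j\le j_n$, where $j_n$ is the largest integer with $2^{j_n}\le\epsilon\sqrt n$.

We first bound the gradient of $U_n$. With $\theta=h/\sqrt n$, the chain rule gives, for almost every $h$,

$$|\nabla U_n(h)|\le\sum_iY_i(h),\qquad Y_i(h)=n^{-1/2}|\dot\ell_\theta(X_i)|\,1\{\ell_\theta(X_i)>1\}.$$

By the Cauchy-Schwarz inequality, (3.3) and (2.4), we have $\sum_iP^nY_i(h)=\sqrt n\,o(|\theta|)$. If $\epsilon$ is small, this is at most $2^{2-r}\eta2^j$ for $h\in B_j$. Lemma 5.3 then gives

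$$P^n\Big(\sum_iY_i(h)-\eta2^j\Big)_+^r\le Cn^{1-r/2},\qquad h\in B_j .$$

Put $\mathcal E_j=\int_{B_j}(|\nabla U_n|-\eta2^{j+1})_+^d\,dh$. We use $(y-2\lambda)_+^d\le\lambda^{d-r}(y-\lambda)_+^r$ with $\lambda=\eta2^j$, integrate over $B_j$ and apply Markov's inequality. The result is

$$P^n(\mathcal E_j>\eta4^j)\le C_\eta\,2^{j(2d-r-2)}n^{1-r/2}=C_\eta\,4^{-j(r-d)}\Big(\frac{2^j}{\sqrt n}\Big)^{r-2}, \tag{3.4}$$

where $C_\eta$ does not depend on $j$, $n$, $J$ or $\epsilon$. The sum over $J\le j\le j_n$ is $O(4^{-J(r-d)})$ if $r>d$, and $O(\epsilon^{d-2})$ if $r=d>2$. We fix $J$ and $\epsilon$ so that it is less than $\delta$.

By lemma 2.1, with probability tending to one $U_n$ vanishes on at least half of $B_J$. Let $\Xi_n$ be the event that this happens and that $\mathcal E_j\le\eta4^j$ for all $J\le j\le j_n$. Then $\liminf P^n(\Xi_n)\ge1-\delta$.

Next we bound $b_j=\log\big(|B_j|^{-1}\int_{B_j}e^{4U_n}\big)$ on $\Xi_n$, where $|B|$ denotes volume. Apply lemma 5.4 to $u=4U_n$ on $B_j$, with $\lambda=\eta2^{j+3}$. For $j=J$ take $S=B_J\cap\{U_n=0\}$, so that $u_S=0$. For $j>J$ take $S=B_{j-1}$, so that $u_S\le b_{j-1}$ by Jensen's inequality. Each step adds at most $C'(1+\eta4^j)$, with $C'$ depending only on $d$. Hence

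$$b_j\le C'(j+2\eta4^j).$$

We choose $\eta$ so that $2C'\eta<3c/4$. Then on $\Xi_n$

$$\int_{B_{j_n}}e^{4U_n-3c|h|^2}dh\le|B_J|e^{b_J}+\sum_{J<j\le j_n}|B_j|e^{b_j-3c4^{j-1}}\le L,$$

for a constant $L$ that does not depend on $n$.

Finally let $S_n(E_n)\to0$. By (2.6) and Hölder's inequality, on $\Xi_n$,

$$R_n\big(E_n\cap\{H\in B_{j_n}\}\mid X^{(n)}\big)\le K_nL^{1/4}\Big(\int_{B_{j_n}}W_n^2e^{-3c|h|^2}dh\Big)^{1/2}\Big(\int1_{E_n}e^{-3c|h|^2}dh\Big)^{1/4}.$$

The first integral has bounded mean and the second tends to zero in mean. Since $2^{j_n}>\epsilon\sqrt n/2$, consistency gives $R_n(H\in B_{j_n})\to1$. Therefore $\limsup R_n(E_n)\le\delta$, and $\delta$ was arbitrary. □

The restriction on $(r,d)$ cannot be relaxed. The next theorem also shows that condition (iii) of theorem 2.2 does not follow from (i) and (ii).

**Theorem 3.3.** *Let $2\le r<d$ or $r=d=2$, and let $\epsilon_n\to0$ be any positive sequence. There exist a distribution $P$ and a model indexed by the closed unit ball such that:*

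1. *the Kullback-Leibler divergence is finite and uniquely minimized at $\theta^*=0$, and (3.2) holds;*
2. *$\theta\mapsto\ell_\theta(x)$ is infinitely differentiable for $P$-almost every $x$, and $\sup_\theta P|\dot\ell_\theta|^r<\infty$;*
3. *the model is differentiable in truncated mean at $\theta^*$, and (2.5), with $h$ in place of $H$, holds in probability uniformly for $h$ in compact sets;*
4. *for the uniform prior the posterior is consistent, but $\Pi_n(|\vartheta|\le\epsilon_n\mid X^{(n)})\to0$ in probability along a subsequence.*

*In particular, (1.1) fails if $\sqrt n\epsilon_n\to\infty$.*

*Proof.* We add rare, narrow peaks to a normal location model. The peaks are smooth versions of the functions of Moser (1971) [15]. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\frac1{4d}]$ and to $1$ on $[\frac1{2d},\infty)$. For $a\ge1$ put

$$\psi_a(y)=a\,\chi\big(a^{-1}\log(1/|y|)\big),\qquad\psi_a(0)=a .$$

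This smooth function equals $a$ for $|y|\le e^{-a/(2d)}$, vanishes for $|y|\ge e^{-a/(4d)}$, and satisfies $|\nabla\psi_a(y)|\le C/|y|$. Hence

$$\int|\nabla\psi_a|^r\,dy\le C\ \text{ if }r<d,\qquad\int|\nabla\psi_a|^r\,dy\le Ca\ \text{ if }r=d. \tag{3.5}$$

Let $t_j=4^{-j}$, and partition the positive integers into consecutive blocks $I_k$ of $k^2$ elements. For $j\in I_k$ put

$$a_j=20n_kt_j^2,\qquad q_j=\frac1{kn_k},\qquad\text{so that}\quad q_ja_j=\frac{20t_j^2}k .$$

Here $n_0=1$, and the integers $n_k\ge k2^kn_{k-1}$ are so large that, for all $j\in I_k$,

$$a_j\ge kt_j^{2-d},\qquad e^{-a_j/(4d)}\le t_j/100,\qquad\epsilon_{n_k}\le t_j/2 .$$

Note that $\sum_jq_j=\sum_kk/n_k\le1$ and $q_j=o(t_j^2)$.

Let $P$ be the law of $X=(Y,J,Z)$, where $Y$ is standard normal in $\mathbb R^d$ and independent of $(J,Z)$. The label $J$ equals $j\ge1$ with probability $q_j$, and $0$ otherwise. Given $J=j\ge1$, the point $Z$ is uniform on $\{t_j\le|z|\le2t_j\}$. Define

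$$\ell_\theta(X)=\theta^TY-\tfrac12|\theta|^2+g_\theta(X),\qquad g_\theta(X)=\psi_{a_J}(\theta-Z),$$

with $Z=0$, $a_0=0$ and $g_\theta=0$ when $J=0$. A peak with label $j$ is supported in the shell $O_j=\{\frac34t_j\le|\theta|\le\frac94t_j\}$, and these shells are disjoint.

To obtain probability densities, adjoin a point $\dagger$ to the sample space and use the dominating measure $P+\delta_\dagger$. Put $p_\theta=\frac12e^{\ell_\theta-a_J}$ on the original space, where its integral is at most $\frac12$, and place the remaining mass at $\dagger$. Then $\ell_\theta=\log(p_\theta/p_{\theta^*})$, $P$-almost surely.

*Property 1.* The divergence at $0$ is $\log2+\sum_jq_ja_j<\infty$. For $\theta\in O_j$, a peak with label $j$ covers $\theta$ with conditional probability at most $10^{-4}$. Thus $Pg_\theta\le10^{-4}q_ja_j\le|\theta|^2/4$, and $P\ell_\theta\le-|\theta|^2/4$ for all $\theta$. The functions $\ell_\theta$ are continuous in $\theta$ and have the integrable envelope $|Y|+1+a_J$. They therefore obey the uniform law of large numbers (example 19.8 in [20]). The tests $\phi_n=1\{\sup_{|\theta|\ge\epsilon}\mathbb P_n\ell_\theta>-\epsilon^2/8\}$ then satisfy $P^n\phi_n\to0$ and $Q_\theta^n(1-\phi_n)\le e^{-n\epsilon^2/8}$ for $|\theta|\ge\epsilon$.

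*Property 2.* For $\theta\in O_j$ with $j\in I_k$, by (3.5) and $a_j\ge t_j^{2-d}$,

$$P|\nabla g_\theta|^r\le Cq_jt_j^{-d}\int|\nabla\psi_{a_j}|^r\,dy\le C'q_ja_jt_j^{-2}=20C'/k .$$

Outside the shells the gradient of $g_\theta$ vanishes.

*Property 3.* Because $q_j=o(t_j^2)$, the probability that $g_\theta(X)\ne0$ for some $|\theta|\le t$ is $o(t^2)$ as $t\downarrow0$. Both assertions are therefore inherited from the normal location model, with $s=Y$ and $V=I$.

*Property 4.* Consistency follows from lemma 4.1. Let $n=n_k$. With probability at least $1-e^{-k}-2^{-k}$, some observation has a label $j\in I_k$ and none has a label in a later block. On this event no observed peak meets $\{|\theta|\le\epsilon_n\}$, so the likelihood ratio is at most $e^{n|\bar Y_n|^2/2}$ there.

The set $\{|\theta-Z|\le e^{-a_j/(2d)}\}$, on which the observed peak with label $j$ equals $a_j$, has prior mass $e^{-a_j/2}$. On it $|\theta|\le3t_j$, and the log-likelihood ratio is at least $a_j-9nt_j^2-n|\bar Y_n|^2/2$. Since $a_j/2-9nt_j^2=a_j/20\ge k/20$,

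$$\Pi_n(|\vartheta|\le\epsilon_n\mid X^{(n)})\le\exp\big(n|\bar Y_n|^2-k/20\big).$$

The variable $n|\bar Y_n|^2$ is $\chi^2_d$-distributed, so the right side tends to zero in probability. □

## 4. Consistency and testability

Under condition (i) the denominator of the posterior is at least of order $n^{-d/2}$, by lemma 2.1. As in Schwartz (1965) [18], a subset of the model can thus be excluded by tests whose error of the second kind decreases faster than every power of $n$.

Lemma 3.3 of [11] states that consistent tests can be improved so that both errors are exponentially small. We do not use it, because this is not always possible when the $Q_\theta$ may be infinite. In the $N(\theta,1)$ model with $P$ a Student distribution on three degrees of freedom, the tests $1\{|\bar X_n|>\epsilon/4\}$ satisfy (3.2). Yet every test has $P^n\omega_n+Q^n_\epsilon(1-\omega_n)\ge P^n(\bar X_n\ge\epsilon/2)$, which decreases only polynomially. The following weaker improvement is always possible.

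**Lemma 4.1.** *Let $T\subset\Theta$ be measurable, and let tests $\phi_n$ satisfy $P^n\phi_n\to0$ and $\sup_{\theta\in T}Q_\theta^n(1-\phi_n)\to0$. Then there exist tests $\omega_n$ such that $P^n\omega_n\to0$ and, for large $n$,*

$$\sup_{\theta\in T}Q_\theta^n(1-\omega_n)\le2^{-\lfloor n^{1/3}\rfloor}.$$

*If in addition (i) holds for a set of density one, then $\Pi_n(T\mid X^{(n)})\to0$ in probability.*

*Proof.* Fix $N$ such that $\alpha=P^N(1-\phi_N)\ge\frac12$ and $\sup_{\theta\in T}Q_\theta^N(1-\phi_N)\le\frac14$. Let $k=\lfloor n^{1/3}\rfloor$ and $m=\lfloor n/(kN)\rfloor$. Form a $k\times m$ array of disjoint blocks of $N$ observations, and let $Z_{l,j}$ be $(1-\phi_N)/\alpha$ evaluated on block $(l,j)$.

A vector $\mathbf j\in\{1,\dots,m\}^k$ selects one block from each row. Let $\phi^{\mathbf j}$ be $\phi_{n-kN}$ evaluated on the observations outside the selected blocks. Put

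$$\zeta_n=m^{-k}\sum_{\mathbf j}\prod_{l=1}^kZ_{l,j_l},\qquad\zeta_n'=m^{-k}\sum_{\mathbf j}(1-\phi^{\mathbf j})\prod_{l=1}^kZ_{l,j_l}.$$

The variable $\zeta_n$ is the product of the $k$ independent row averages, and each $Z_{l,j}$ has mean $1$ and variance at most $1$. Hence $P^n\zeta_n=1$ and $P^n\zeta_n^2\le(1+1/m)^k\to1$. Moreover $\zeta_n'\le\zeta_n$ and $P^n(\zeta_n-\zeta_n')=P^{n-kN}\phi_{n-kN}\to0$. It follows that $\zeta_n'\to1$ in probability, so that $\omega_n=(1-\zeta_n')_+$ satisfies $P^n\omega_n\to0$.

Each term of $\zeta_n'$ factorizes under the product measure $Q_\theta^n$. For large $n$ and all $\theta\in T$,

$$Q_\theta^n(1-\omega_n)\le Q_\theta^n\zeta_n'\le2^{-k}Q_\theta^{n-kN}(1-\phi_{n-kN})\le2^{-k}.$$

By Fubini's theorem $P^n\big[D_n(1-\omega_n)\Pi_n(T\mid X^{(n)})\big]\le n^{d/2}2^{-k}\to0$. The last assertion follows from $1/D_n=O_P(1)$. □

On compact sets tests can be avoided. The next lemma combines the covering argument of Wald (1949) [21] with an integrability condition similar to that of theorem 3.2 in [11].

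**Lemma 4.2.** *Let $T\subset\Theta$ be compact, and let $u_\theta(x)\in[-\infty,\infty)$ be jointly measurable, with $\theta\mapsto e^{u_\theta}$ continuous in $P$-probability on $T$. Suppose that $\{e^{u_\theta-M}:\theta\in T\}$ is uniformly integrable for some $M\in L_1(P)$, and that $Pu_\theta<0$ on $T$. Then, for some $\gamma>0$,*

$$\int_T\prod_ie^{u_\theta(X_i)}\,d\Pi(\theta)=O_P(e^{-\gamma n}).$$

*Proof.* Fix $\theta_1\in T$. The function $g=u_{\theta_1}\vee(M-\kappa)$ is integrable. By monotone convergence, $Pg<-2\gamma$ for some large $\kappa$ and some $\gamma>0$. The functions $e^{u_\theta-g}\le e^\kappa e^{u_\theta-M}$ are uniformly integrable, so $Pe^{u_\theta-g}\to Pe^{u_{\theta_1}-g}\le1$ as $\theta\to\theta_1$. Hence $Pe^{u_\theta-g}\le e^\gamma$ on a neighbourhood $G$ of $\theta_1$ in $T$.

The integral over $G$ equals $e^{n\mathbb P_ng}$ times a variable with mean at most $e^{\gamma n}$. By the law of large numbers it is $O_P(e^{-\gamma n})$. Finitely many such neighbourhoods cover $T$. □

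Applied to truncated likelihood ratios, this lemma makes condition (ii) of theorem 2.2 redundant.

**Corollary 4.1.** *Let $\Theta$ be compact and let $\theta\mapsto p_\theta$ be continuous in $P$-probability. Suppose that the Kullback-Leibler divergence is finite at $\theta^*$ and uniquely minimized there, and that the model is differentiable in truncated mean at $\theta^*$. Then (1.1) holds if and only if $\max_{i\le n}(p_\vartheta/p_{\theta^*})(X_i)$ is bounded in $R_n$-probability.*

*Proof.* By theorem 2.2 it suffices to derive consistency from (iii). Apply lemma 4.2 with $T=\{\theta\in\Theta:|\theta|\ge\epsilon\}$, $u_\theta=\ell_\theta\wedge C$ and $M=0$. Together with $1/D_n=O_P(1)$, this gives

$$R_n\big(|\vartheta|\ge\epsilon,\ \max_i\ell_\vartheta(X_i)\le C\big)\to0$$

for every $C$. Now let $C\to\infty$ and use (iii). □

## 5. Appendix: Technical lemmas

The first lemma is one half of the classical degenerate convergence criterion [8]. It holds equally along subsequences.

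**Lemma 5.1.** *For each $n$ let $Y_{n,1},\dots,Y_{n,n}$ be independent copies of a real variable $Y_n$. If $\sum_iY_{n,i}\to0$ in probability, then $nE\tau(Y_n)^2\to0$ and $nE\tau(Y_n)\to0$.*

*Proof.* The characteristic functions $\varphi_n$ of $Y_n$ satisfy $\varphi_n^n\to1$ uniformly on $[0,1]$. For large $n$ they have continuous logarithms there that vanish at $0$, and $n\log\varphi_n\to0$ uniformly. Hence $n(\varphi_n-1)\to0$ uniformly. Integrate the real part and use $1-\sin y/y\ge\tau(y)^2/7$ to obtain the first limit. For the second, take the imaginary part at $1$ and use $|\sin y-\tau(y)|\le2\tau(y)^2$. □

The second lemma compares notions of differentiability. The limits may be taken along any set accumulating at $0$.

**Lemma 5.2.**

1. *If $P(\ell_\theta-\theta^Ts)^2=o(|\theta|^2)$, then (2.2) holds and $P\ell_\theta-P\tau(\ell_\theta)=o(|\theta|^2)$.*
2. *We have $P(e^{\ell_\theta/2}-1-\frac12\theta^Ts)^2=o(|\theta|^2)$ if and only if (2.2) holds and $Pe^{\ell_\theta}1\{\ell_\theta>1\}=o(|\theta|^2)$.*
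3. *If (2.2) holds, then $Pe^{\ell_\theta}1\{\ell_\theta\le1\}=1+P\tau(\ell_\theta)+\frac12P(\theta^Ts)^2+o(|\theta|^2)$.*

*Proof.* Suppose that $P(\xi_\theta-\theta^Ts)^2=o(|\theta|^2)$. Then $P\xi_\theta^2=O(|\theta|^2)$, and $P\xi_\theta^21\{|\xi_\theta|>\eta\}=o(|\theta|^2)$ for every $\eta>0$. Hence $Pg(\xi_\theta)=o(|\theta|^2)$ for every measurable $g$ such that $|g(u)|\le Cu^2$ on the range of $\xi_\theta$ and $g(u)=o(u^2)$ as $u\to0$.

For part 1 take $\xi_\theta=\ell_\theta$, with $g(u)=u-\tau(u)$ and with its square. For the direct implication in part 2 take $\xi_\theta=2(e^{\ell_\theta/2}-1)$. Both $(\tau(\ell_\theta)-\xi_\theta)^2$ and $e^{\ell_\theta}1\{\ell_\theta>1\}$ are functions of $\xi_\theta$ of the required type. For the converse implication and for part 3 take $\xi_\theta=\tau(\ell_\theta)$, and use

$$\big(2(e^{\ell/2}-1)-\tau(\ell)\big)^2\le C\tau(\ell)^4+4e^\ell1\{\ell>1\},$$

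$$\big|e^\ell1\{\ell\le1\}-1-\tau(\ell)-\tfrac12\tau(\ell)^2\big|\le C|\tau(\ell)|^3 .\qquad\square$$

The third lemma is a variant of the inequality of Rosenthal (1970) [17] for nonnegative variables, and is proved in the same way. Subtracting $\lambda$ removes the term that involves the means.

**Lemma 5.3.** *Let $r\ge2$, and let $Y_1,\dots,Y_n\ge0$ be independent with finite $r$-th moments. If $\lambda\ge2^{r-2}\sum_iEY_i$, then $E(\sum_iY_i-\lambda)_+^r\le2^{r-2}\sum_iEY_i^r$.*

*Proof.* Put $Z=(\sum_jY_j-\lambda)_+$ and $Z_i=(\sum_{j\ne i}Y_j-\lambda)_+$. Then $Z_i\le Z\le Z_i+Y_i$, and

$$Z^r+\lambda Z^{r-1}=\sum_iY_iZ^{r-1}\le2^{r-2}\sum_i\big(Y_iZ_i^{r-1}+Y_i^r\big).$$

Since $Y_i$ and $Z_i$ are independent, the mean of the right side is at most $\lambda EZ^{r-1}+2^{r-2}\sum_iEY_i^r$. □

The last lemma is a form of the Moser-Trudinger inequality.

**Lemma 5.4.** *Let $B\subset\mathbb R^d$ be an open ball of radius $R$, let $S\subset B$ be measurable with $|S|\ge2^{-d}|B|$, and let $u\in W^{1,1}(B)$ have average $u_S$ over $S$. Then, for every $\lambda\ge0$ and a constant $C_d$ depending only on $d$,*

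$$\log\frac1{|B|}\int_Be^u\le u_S+C_d\Big(1+\lambda R+\int_B(|\nabla u|-\lambda)_+^d\Big).$$

*Proof.* Write $\mathcal If(x)=\int_B|x-y|^{1-d}f(y)\,dy$. We use two facts from Gilbarg and Trudinger (1983) [7], in which the constants depend only on $d$. By their lemma 7.16, $|u-u_S|\le c_0\,\mathcal I|\nabla u|$ almost everywhere on $B$. By their lemma 7.13, for $d\ge2$ and nonzero $0\le f\in L_d(B)$,

$$\int_B\exp\Big[\Big(\frac{\mathcal If}{c_1\|f\|_d}\Big)^{d/(d-1)}\Big]\le c_2|B| .$$

Let $f=(|\nabla u|-\lambda)_+$, which we may assume to be in $L_d(B)$. Then $u-u_S\le C\lambda R+c_0\,\mathcal If$. This proves the lemma if $f=0$, and also if $d=1$, when $\mathcal If=\|f\|_1$. Otherwise Young's inequality gives

$$c_0\,\mathcal If\le\Big(\frac{\mathcal If}{c_1\|f\|_d}\Big)^{d/(d-1)}+(c_0c_1)^d\|f\|_d^d ,$$

and it remains to exponentiate and integrate. □
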